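# An Elementary Convergence Proof for the Design of Structured Sparse Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Li, Zhu and Li design row-sparse sensing matrices by alternating a hard-thresholded gradient step with a projection onto a set of target Gram matrices. Their main theorem says that the whole sequence of iterates converges to a stationary point, and its proof rests on the nonsmooth Kurdyka–Łojasiewicz (KL) inequality. We give a short self-contained proof that uses no Łojasiewicz inequality, no semialgebraic geometry and no subdifferential calculus. The total length of the steps is bounded by counting the boxes of a grid. Beyond calculus and linear algebra, the only fact needed is that eigenvalues depend continuously on the matrix.

**Keywords:** compressive sensing, sparse sensing matrix, hard thresholding, near-critical values, sequence convergence.

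## 1. Introduction

In compressive sensing, a signal that is sparse in a dictionary $\Psi$ is recovered from a few measurements taken by a sensing matrix $\Phi$. Recovery benefits from nearly orthogonal columns in $\Phi\Psi$, and measuring is cheap when the rows of $\Phi$ are sparse. Hong, Li, Zhu and Li [1] pursue both goals with an alternating algorithm. Their main result [1, Theorem 2] is that its iterates converge to a stationary point.

It is easy to see that the squares of the step lengths are summable. The difficulty is to sum the lengths themselves. Both [1] and the general theory in [2, 3] do this by quoting the KL inequality for nonsmooth functions [4], whose proof requires the structure theory of semialgebraic or subanalytic sets. This note removes that dependence. Its contributions are the following.

- We bound the near-critical values of a quartic polynomial by a direct count of boxes (Lemmas 1 and 2).
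- We deduce the convergence theorem for every dictionary, sparsity level, coherence threshold and regularization weight, including weight zero (Theorem 1). No preliminary analysis of subsequences is needed.
- We make the step-size hypothesis precise. In [1] the Lipschitz constant is introduced on a sublevel set but used on the segments between consecutive iterates. We state the hypothesis as it is used there. With the sublevel set alone the theorem is false (Appendix E).

Section 2 recalls the algorithm and earlier work. Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2. Preliminaries

Norms are Euclidean for vectors and Frobenius for matrices. We write $X_U$ for the restriction of $X$ to a set $U$ of positions, and $|J|$ for the length of an interval $J$. A *quartic* is a real polynomial of degree at most four.

### 2.1. The Design Problem and the Algorithm of [1]

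Fix $\Psi\in\mathbb R^{N\times L}$, $\lambda\ge0$, $\xi\in[0,1)$ and an integer $1\le\kappa\le N$. As in [1], the base sensing matrix is absorbed into $\Psi$. Let $\mathcal S_\kappa$ be the set of $M\times N$ matrices with at most $\kappa$ nonzero entries in each row. Let $\mathcal G_\xi$ be the set of symmetric $L\times L$ matrices with unit diagonal and all other entries in $[-\xi,\xi]$. Put

$$f(\Phi,G)=\|G-\Psi^{\rm T}\Phi^{\rm T}\Phi\Psi\|^2+\lambda\|\Phi\|^2 .$$

The objective $\rho$ equals $f$ on $\mathcal S_\kappa\times\mathcal G_\xi$ and $+\infty$ elsewhere.

The projection $\mathcal P_{\mathcal S_\kappa}$ keeps $\kappa$ entries of largest magnitude in each row, with ties broken arbitrarily. The projection $\mathcal P_{\mathcal G_\xi}$ of a symmetric matrix sets its diagonal to $1$ and clips the other entries to $[-\xi,\xi]$. Thus

$$G(\Phi):=\mathcal P_{\mathcal G_\xi}(\Psi^{\rm T}\Phi^{\rm T}\Phi\Psi)$$

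minimizes $f(\Phi,\cdot)$ over $\mathcal G_\xi$. With $V_k=\nabla_\Phi f(\Phi_k,G_k)$, the algorithm is

$$\Phi_{k+1}\in\mathcal P_{\mathcal S_\kappa}(\Phi_k-\eta V_k),\qquad G_{k+1}=G(\Phi_{k+1}).\tag{1}$$

One step makes any pair feasible, so we take $(\Phi_0,G_0)\in\mathcal S_\kappa\times\mathcal G_\xi$. We write

$$\rho_k=f(\Phi_k,G_k),\qquad d_k=\|\Phi_{k+1}-\Phi_k\| .$$

The step size satisfies $0<\eta<1/L_c$, where

$$\nabla_\Phi f(\cdot,G_k)\ \text{ is $L_c$-Lipschitz on the segment }[\Phi_k,\Phi_{k+1}]\ \text{ for every }k.\tag{2}$$

This is the property of $L_c$ used in [1, Appendices A and B], where the gradient is integrated along these segments. A Lipschitz constant on a ball known in advance suffices; see Appendix E.

A feasible pair $W_*$ is *stationary* if $0$ lies in the limiting subdifferential of $\rho$ at $W_*$. We shall verify the stronger condition

$$\rho(W)\ge\rho(W_*)-o(\|W-W_*\|)\qquad(W\to W_*),\tag{3}$$

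which says that $0$ is a Fréchet subgradient.

### 2.2. Earlier Convergence Arguments

The proof in [1] follows the scheme of [2, 3]. It establishes sufficient decrease and a subgradient bound, studies the limit points, and applies the KL inequality. One can shorten it by eliminating $G$ and using the projected gradient analysis of [2], but the KL inequality remains the decisive step. Even for polynomials, the standard proofs of that inequality use curve selection and related tools [5] or resolution of singularities [6].

The work closest to ours is that of D'Acunto and Kurdyka [7]. They bound the length of a gradient trajectory by the length of the *talweg*, the set where the gradient is smallest on each level set. They also derive a form of Yomdin's quantitative Sard theorem [8]. For polynomials, their method uses transversality to make the talweg a curve, and then Bézout's theorem and the Cauchy–Crofton formula to measure it; see also the account in [9]. Talwegs are related to the KL inequality and to discrete trajectories in [10, 11].

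Lemma 2 below is a form of the talweg principle, and that idea belongs to [7]. We replace the three geometric tools by an explicit perturbation and an eigenvalue count. Adding high powers of the coordinates, so that critical points can be studied through multiplication matrices, is a device from computational real algebra [12, Chapter 12], [13]. The quadratic penalty is the one in McShane's proof of the multiplier rule [14]. The estimates in Lemma 3 are of a kind familiar for hard thresholding [15, 16].

## 3. Convergence Analysis

Following [8], call $t$ an *$\varepsilon$-critical value* of $p$ if $p(y)=t$ and $\|\nabla p(y)\|\le\varepsilon$ for some $y$. The plan is to show that a step of length $d$ sweeps out an interval of $O(d)$-critical values whose length is of order $d^2$. For such intervals, the ratios of length to gradient bound have a finite sum, and these ratios are of order $d$.

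We begin with the count. Put $\sigma(x)=\sum_i x_i^8$.

**Lemma 1 (Covering).** *Let $p$ be a quartic on $\mathbb R^n$ and let $Q=[-R,R]^n$. For $a\in\mathbb R$ define*

$$\Gamma_a=\bigl\{x\in Q:\ \nabla\bigl(\sigma+a\|\nabla p\|^2+\mu p\bigr)(x)=0\ \text{ for some }\mu\in\mathbb R\bigr\}.$$

*There is a constant $C$ such that, for every $a$ and every $h\in(0,1]$, the set $\Gamma_a$ is covered by at most $C/h$ closed boxes of diameter at most $h$.*

The proof is in Appendix A. Since $C$ does not depend on $a$, we may take $a$ so large that the perturbation $\sigma$ is negligible. This yields the next lemma, proved in Appendix B.

**Lemma 2 (Near-critical values).** *Let $T\in\mathbb R$, and let $\mathcal F$ be a finite family of quartics, each defined on a Euclidean space and having bounded sublevel sets. There is a constant $C'$ with the following property. Let $J_1,\dots,J_s\subset(-\infty,T]$ be disjoint compact intervals, and let $\varepsilon_1,\dots,\varepsilon_s>0$. If every $t\in J_k$ is an $\varepsilon_k$-critical value of some member of $\mathcal F$, for each $k$, then*

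$$\sum_{k=1}^s\frac{|J_k|}{\varepsilon_k}\le C' .$$

We need two facts about a single step of the algorithm. They are proved in Appendix C.

**Lemma 3 (One step).** *Assume (2) and $0<\eta<1/L_c$. Let $\beta=\frac12(1/\eta-L_c)$, and let $U$ be the union of the supports of $\Phi_k$ and $\Phi_{k+1}$. Then*

- *(P1)* $\ \rho_k-\rho_{k+1}\ge\beta d_k^2$;
- *(P2)* $\ \|(V_k)_U\|\le 2d_k/\eta$.

**Theorem 1 (Sequence convergence; [1, Theorem 2]).** *Let $(\Phi_k,G_k)$ be generated by (1) with $0<\eta<1/L_c$, where $L_c$ satisfies (2). Then $\sum_k d_k<\infty$, and $(\Phi_k,G_k)$ converges to a stationary point of $\rho$.*

The proof is in Appendix D. It allows the supports and the clipped entries to change infinitely often. The constant $L_c$ enters only through (P1). Hence the conclusion holds for every run of (1) that satisfies (P1) with some $\beta>0$. In particular, it holds under any definition of $L_c$ for which the sufficient decrease asserted in [1, Theorem 1] is valid.

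When $\xi=0$ we have $\mathcal G_\xi=\{I\}$, and we recover the convergence statement of [1, Corollary 1].

**Corollary 1.** *Under the same step-size condition, projected gradient descent for $f(\cdot,I)$ on $\mathcal S_\kappa$ converges to a stationary point.*

## 4. Conclusions

The convergence of the algorithm of [1] follows from two one-step estimates and a count of grid boxes. The count takes the place of the KL inequality and of the geometry behind it. Lemmas 1 and 2 hold in any degree if the exponent $8$ is replaced by an even integer exceeding the degrees of $p$ and $\|\nabla p\|^2$. The same argument may therefore serve for other design algorithms with polynomial objectives. It gives no rate of convergence, and none is asserted in [1, Theorem 2].

## Appendix A. Proof of Lemma 1

The equations defining $\Gamma_a$ are

$$8x_i^7=-\partial_i\bigl(a\|\nabla p\|^2+\mu p\bigr)(x),\qquad i=1,\dots,n.\tag{A.1}$$

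Their right sides have degree at most $5$ in $x$. Let $v(x)$ be the vector of the $m=7^n$ monomials in which every exponent is at most $6$. Any other monomial is divisible by some $x_i^7$, and substituting (A.1) lowers its total degree. Repeated substitution gives real $m\times m$ matrices $A_i(a,\mu)$, with entries polynomial in $(a,\mu)$, such that every solution of (A.1) satisfies

$$x_i\,v(x)=A_i(a,\mu)\,v(x).$$

One entry of $v(x)$ is $1$, so $x_i$ is an eigenvalue of $A_i(a,\mu)$.

Fix $a$. Let $r_{i1}(\mu)\le\dots\le r_{im}(\mu)$ be the real parts of the eigenvalues of $A_i(a,\mu)$. They are continuous in $\mu$. If $A_iu=zu$ with $u\neq0$, then $u\otimes\bar u$ is an eigenvector of $B_i=\frac12(A_i\otimes I+I\otimes A_i)$ with eigenvalue $\operatorname{Re}z$. Therefore

$$r_{ij}(\mu)=c\quad\Longrightarrow\quad\det\bigl(B_i(a,\mu)-cI\bigr)=0.\tag{A.2}$$

This determinant is a polynomial in $\mu$ whose degree is at most some $\nu$ independent of $a$, $c$ and $i$. It is not the zero polynomial if $c$ is not an eigenvalue of $B_i(a,0)$.

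Choose grid values $c_0<\dots<c_q$, with $c_0<-R$ and $c_q>R$, that avoid the finitely many eigenvalues of the matrices $B_i(a,0)$. Space them so that the boxes of the resulting grid in $\mathbb R^n$ have diameter at most $h$. This is possible with $q=O(1/h)$, the constant depending only on $n$ and $R$.

By (A.2), there are at most $n\nu(q+1)$ values of $\mu$ at which some $r_{ij}$ equals a grid value. They cut the $\mu$-axis into at most $n\nu(q+1)+1$ closed intervals. On any one of these, each $r_{ij}$ stays in a single $[c_{l-1},c_l]$ or stays outside $[-R,R]$, by continuity. The coordinate $x_i$ of a solution is one of $r_{i1}(\mu),\dots,r_{im}(\mu)$. So the points of $\Gamma_a$ arising from one interval lie in at most $m^n$ boxes. In total $m^n(n\nu(q+1)+1)=O(1/h)$ boxes suffice, uniformly in $a$. ∎

## Appendix B. Proof of Lemma 2

For each $p\in\mathcal F$ choose a cube $Q=[-R,R]^n$ containing $\{p\le T+1\}$. Let $C$ be the sum of the corresponding constants from Lemma 1. Given the $J_k$ and $\varepsilon_k$, choose $a>0$ such that $\sigma\le a\min_k\varepsilon_k^2$ on all these cubes.

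Let $t\in J_k$. Take $p\in\mathcal F$ and $y$ with $p(y)=t$ and $\|\nabla p(y)\|\le\varepsilon_k$. For $b>0$, let $x_b$ be a global minimizer of the coercive polynomial

$$H_b=\sigma+a\|\nabla p\|^2+b(p-t)^2 .$$

All three terms are nonnegative, and $H_b(x_b)\le H_b(y)\le2a\varepsilon_k^2$. Hence $\|\nabla p(x_b)\|\le\sqrt2\,\varepsilon_k$, and $p(x_b)\to t$ as $b\to\infty$. For large $b$ we have $x_b\in Q$, and then $\nabla H_b(x_b)=0$ shows that $x_b\in\Gamma_a$, with $\mu=2b(p(x_b)-t)$. A limit point $x(t)$ of $x_b$ as $b\to\infty$ therefore satisfies

$$x(t)\in\overline{\Gamma_a},\qquad p(x(t))=t,\qquad\|\nabla p(x(t))\|\le\sqrt2\,\varepsilon_k .$$

By Lemma 1, all the points $x(t)$ lie in at most $C/h$ closed boxes of diameter at most $h$. Here boxes for different members of $\mathcal F$ are counted separately. Assign each $t$ to one box, for its polynomial, that contains $x(t)$. If $t\in J_k$ and $t'$ are assigned to the same box, Taylor's formula on $Q$ gives

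$$|t-t'|\le\sqrt2\,\varepsilon_kh+O(h^2)\le2\varepsilon_kh$$

for all sufficiently small $h$. Thus $J_k$ uses at least $|J_k|/(2\varepsilon_kh)$ boxes. The intervals are finite in number and at positive distance from each other, so for small $h$ no box is used by two of them. Hence

$$\sum_k\frac{|J_k|}{2\varepsilon_kh}\le\frac Ch ,$$

and we may take $C'=2C$. ∎

## Appendix C. Proof of Lemma 3

Put $\Delta=\Phi_{k+1}-\Phi_k$ and $Z=\Phi_k-\eta V_k$.

*Proof of (P1).* Since $\Phi_{k+1}$ is a point of $\mathcal S_\kappa$ nearest to $Z$,

$$\|\Delta+\eta V_k\|^2\le\|\Phi-\Phi_k+\eta V_k\|^2\qquad\text{for all }\Phi\in\mathcal S_\kappa.\tag{C.1}$$

Taking $\Phi=\Phi_k$ gives $\langle V_k,\Delta\rangle\le-d_k^2/(2\eta)$. Integrating the gradient along the segment and using (2), we get

$$\rho_{k+1}\le f(\Phi_{k+1},G_k)\le\rho_k+\langle V_k,\Delta\rangle+\tfrac12L_cd_k^2\le\rho_k-\beta d_k^2 .$$

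*Proof of (P2).* Since $\eta V_k=(\Phi_{k+1}-Z)-\Delta$, it suffices to show $\|(\Phi_{k+1}-Z)_U\|\le\|\Delta\|$, and we may do so row by row. In one row, let $S$ be the support of $\Phi_k$ and let $K$ be the set of $\kappa$ positions kept. The set $S\setminus K$ has no more elements than $K\setminus S$, and no discarded entry of $Z$ exceeds a kept one in magnitude. So in this row

$$\|(\Phi_{k+1}-Z)_U\|=\|Z_{S\setminus K}\|\le\|Z_{K\setminus S}\|=\|\Delta_{K\setminus S}\|\le\|\Delta\|.\qquad∎$$

## Appendix D. Proof of Theorem 1

*The family $\mathcal F$.* Regard $f$ as a polynomial on $\mathbb R^{M\times N}\times\mathbb R^{L\times L}$. Fix the diagonal of $G$ at $1$, some other entries of $G$ at $\pm\xi$, and some entries of $\Phi$ at $0$. What remains is a quartic in the free entries. Let $\mathcal F$ consist of the finitely many quartics obtained in this way.

When $G$ has unit diagonal, every column $y$ of $\Phi\Psi$ satisfies

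$$(1-\|y\|^2)^2\le f(\Phi,G).\tag{D.1}$$

So a bound on $f$ bounds $\Phi\Psi$, and then also $G$. If $\lambda>0$ it bounds $\Phi$ as well, and the members of $\mathcal F$ have bounded sublevel sets. If $\lambda=0$, each member is constant along those directions $X$ in the free entries of $\Phi$ for which $X\Psi=0$. We then restrict it to the orthogonal complement of these directions. This makes its sublevel sets bounded and does not change its $\varepsilon$-critical values.

*Finite length.* With $Y=\Phi\Psi$, put

$$V(\Phi):=\nabla_\Phi f(\Phi,G)\big|_{G=G(\Phi)}=2\lambda\Phi+4Y\bigl(Y^{\rm T}Y-\mathcal P_{\mathcal G_\xi}(Y^{\rm T}Y)\bigr)\Psi^{\rm T}.$$

Then $V_k=V(\Phi_k)$ for $k\ge1$. By (P1) and (D.1), the matrices $\Phi_k\Psi$ are bounded. Since clipping is Lipschitz, $V$ has a Lipschitz constant $\Lambda$ on the convex hull of the $\Phi_k$.

For each $k\ge1$ with $d_k>0$, set

$$J_k=\bigl[\rho_{k+1},\ \rho_{k+1}+\tfrac12\beta d_k^2\bigr],\qquad\varepsilon_k=(2/\eta+\Lambda)\,d_k .$$

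By (P1) we have $J_k\subset[\rho_{k+1},\rho_k)$, so these intervals are disjoint and lie below $\rho_0$.

Let $t\in J_k$. The intermediate value theorem gives $\Phi\in[\Phi_k,\Phi_{k+1}]$ with $f(\Phi,G(\Phi))=t$. Take the member of $\mathcal F$ that fixes the diagonal and the clipped entries of $G(\Phi)$, and fixes at $0$ the entries of $\Phi$ outside the set $U$ of Lemma 3. At $(\Phi,G(\Phi))$, its derivative in a free entry of $G$ is $2(G(\Phi)-Y^{\rm T}Y)_{ij}=0$. By (P2), its gradient therefore has norm

$$\|V(\Phi)_U\|\le\|(V_k)_U\|+\Lambda d_k\le\varepsilon_k .$$

Thus $t$ is an $\varepsilon_k$-critical value of a member of $\mathcal F$. Lemma 2 with $T=\rho_0$, applied to every finite set of these intervals, gives

$$\frac{\beta}{2(2/\eta+\Lambda)}\sum_{k\ge1}d_k\le C' .$$

Hence $\Phi_k$ converges to some $\Phi_*$ in the closed set $\mathcal S_\kappa$, and $G_k\to G_*:=G(\Phi_*)$.

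*Stationarity.* Let $W_*=(\Phi_*,G_*)$, and let $(\Phi,G)$ be feasible. Then

$$\langle\nabla_\Phi f(W_*),\Phi-\Phi_*\rangle\ge-\frac{\|\Phi-\Phi_*\|^2}{2\eta},\qquad\langle\nabla_Gf(W_*),G-G_*\rangle\ge0 .$$

The first inequality is the limit of (C.1). The second holds because $G_*$ minimizes $f(\Phi_*,\cdot)$ over the convex set $\mathcal G_\xi$. Adding them and using the differentiability of $f$ gives (3) for feasible $W$. For all other $W$ we have $\rho(W)=+\infty$. ∎

## Appendix E. The Choice of the Lipschitz Constant $L_c$

This appendix concerns hypothesis (2) and is not used in the proof of Theorem 1.

*A constant that can be fixed in advance.* Suppose that $\|\Phi\|\le R$ on the sublevel set $\{\rho\le\rho_0\}$, whose boundedness is also used in [1]. For $\lambda>0$ one can take $R=\sqrt{\rho_0/\lambda}$. Let $L_c$ be a Lipschitz constant of $\nabla_\Phi f(\cdot,G)$ on the ball $\|\Phi\|\le2R$, valid for all $G\in\mathcal G_\xi$. Then (2) holds for every $0<\eta<1/L_c$.

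Indeed, suppose $\rho_k\le\rho_0$. Then $\|\Phi_k\|\le R$, and $\|V_k\|\le L_cR$ because $\nabla_\Phi f(0,G_k)=0$. Thresholding does not increase the norm, so $\|\Phi_{k+1}\|\le2R$. Thus (2) holds at step $k$, and the proof of (P1) gives $\rho_{k+1}\le\rho_0$. The claim follows by induction.

*A constant on the sublevel set alone is not enough.* Take $M=1$, $N=L=3$, $\kappa=2$, $\xi=0$ and $\lambda=3$. Let $\Psi=[\,w\ \ 0\ \ 0\,]$ with $w=(1,1,\frac1{100})^{\rm T}$. The only feasible $G$ is $I$, so the Lipschitz condition in $G$ imposed in [1] is vacuous. With $s=\Phi w$,

$$f=(1-s^2)^2+2+3\|\Phi\|^2,\qquad\nabla_\Phi f=4s(s^2-1)w^{\rm T}+6\Phi .$$

On $\mathcal S_2$ we have $\|\Phi\|^2\ge s^2/2$, with equality only for $\Phi=(\frac s2,\frac s2,0)$. Hence $f\ge(s^2-\frac14)^2+\frac{47}{16}$ on $\mathcal S_2$, and the only minimizers are $\pm\Phi_0$, where $\Phi_0=(\frac14,\frac14,0)$.

Start at $\Phi_0$. The sublevel set consists of the two points $(\pm\Phi_0,I)$, where the gradients are $\mp(0,0,\frac3{200})$. So $0.045$ is a Lipschitz constant on that set, and $\eta=20$ is smaller than its reciprocal. The first step thresholds $(\frac14,\frac14,\frac3{10})$. It gives $\Phi_1=(\frac14,0,\frac3{10})$, up to exchanging the first two entries.

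The kept entries of $\Phi_k-20V_k$ have at least the norm of its entries on the support of $\Phi_k$. By the Cauchy–Schwarz inequality, with $s_k=\Phi_kw$,

$$\|\Phi_{k+1}\|\ge\frac{20\langle V_k,\Phi_k\rangle}{\|\Phi_k\|}-\|\Phi_k\|,\qquad\langle V_k,\Phi_k\rangle=4s_k^2(s_k^2-1)+6\|\Phi_k\|^2 .$$

For $k=1$ we have $\langle V_1,\Phi_1\rangle>0.6$ and $\|\Phi_1\|<0.4$, so $\|\Phi_2\|>1$. Whenever $\|\Phi_k\|\ge1$, we have $\langle V_k,\Phi_k\rangle\ge6\|\Phi_k\|^2-1\ge5\|\Phi_k\|^2$, and so $\|\Phi_{k+1}\|\ge99\|\Phi_k\|$. The iterates diverge. The constant in [1, Theorem 2] must therefore control the gradient beyond the sublevel set, as it does in the proof given there and in (2).
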